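# ON THE OPTIMAL VALUE OF MIXED-INTEGER PROGRAMS WITH PRODUCT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A linear or convex quadratic function of $(y,z,u)$ is minimized over a polyhedron under the constraints $z_i=x_iy_i$. The data are rational, $x$ ranges over a possibly unbounded rectangle, and any of the variables may be required to be integers. The infimum need not be attained. We prove that, when finite, it is a rational number of at most exponential length. It can be computed exactly, and its attainment decided, in exponential time with an NP oracle. Deciding whether it is an odd integer is complete for this class. With one negative square in the objective, the sign of the optimal value becomes undecidable, even for bounded $(y,z,u)$. It is also undecidable whether the closed convex hull of a plane projection of the feasible set is a polygon.*

**Key words.** Bilinear constraints, mixed-integer programming, divisibility, rational optimal value, undecidability.

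## 1. INTRODUCTION

The subject of this paper is the problem

$$
\begin{aligned}
(P)\quad &\text{Minimize}\quad \varphi(w)=c^Tw+w^TCw,\\
&\text{subject to}\\
&\qquad w=(y,z,u)\in S,\\
&\qquad z_i=x_iy_i,\quad i=1,\dots,n,\quad x\in X,\\
&\qquad x_i\in\mathbb Z\ \ (i\in I),\qquad w_j\in\mathbb Z\ \ (j\in J).
\end{aligned}
$$

Here $S\subset\mathbb R^N$ is a polyhedron, $X$ is a product of closed intervals which may be unbounded, $C$ is positive semidefinite, and all data are rational. We write $F$ for the set of feasible $w$, and $v$ for the infimum of $\varphi$ on $F$.

Thieu [14] studied a continuous version of (P) with a linear objective and bounded nonnegative factors. Since each $x_i$ occurs in a single product, it can be eliminated, and he obtained an equivalent linear program and a finite algorithm. We ask what remains of this when $x_i$ is a count, such as a number of equal plots or the ratio of two nested production cycles.

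If the integer factors are bounded, enumerating them and the signs of $y$ gives finitely many mixed-integer programs with linear constraints. If they are unbounded, elimination leaves the condition that $z_i$ is an integer multiple of $y_i$, written $y_i\mid z_i$. Meyer's theorem [11] on rational mixed-integer linear programs then has no direct analogue: a finite infimum may be unattained, and the convex hull may have infinitely many vertices.

The *feasibility* problem for such constraints is well understood. Over the integers it is decidable, by the theorem of Bel'tyukov [2] and Lipshitz [8]. Real variables can be handled by clearing denominators (cf. Starchak [13]). Lechner, Ouaknine and Worrell [7] placed the problem in NEXP, and Barros, Cadilhac and Pérez [1] proved it NEXP-complete. On *optimization*, the closest work known to us is that of Défossez, Haase, Mansutti and Pérez [3]. It treats linear objectives in pure integer programs whose nonlinear constraints compare a greatest common divisor with a constant.

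Feasibility tests only approximate $v$. With continuous variables they do not tell whether $v$ equals a given number, or even whether it is algebraic. For comparison, if a factor could occur in several products, one could minimize $x_1/x_2$ over positive integers with $x_1^2\ge 2x_2^2$.

Our main result, Theorem 2, says that a finite optimal value of (P) is always rational, and bounds its size. This gives an exact algorithm and determines the complexity of the problem (Theorem 3). The proof finds faces of the continuous relaxation whose images are filled by limits of feasible points. Away from these images, the feasible points lie locally on finitely many rational hyperplanes, so the dimension can be reduced. Theorem 4 shows that convexity of $\varphi$ cannot be dropped, and that the existence of a linear programming formulation in two given variables is undecidable.

Section 2 contains the arithmetic tools, Section 3 the main theorem, Section 4 the algorithm, and Section 5 the undecidability results.

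## 2. HOMOGENEOUS FORMULATION OF (P)

The *height* of a reduced fraction $a/b$ is $\max(|a|,|b|)$. The height of a vector, a linear form or a set of data is the largest height of its entries. A hyperplane has height at most $H$ if it is the kernel of a nonzero integer form of height at most $H$.

For $H\ge2$, the symbol $H^{[k]}$ stands for a bound $H^{2^{\kappa N^k}}$, where $\kappa$ is an absolute constant that may change between occurrences. Thus Cramer's rule in dimension $O(N)$ turns height $H$ into $H^{[1]}$. Also, $O(N)$ repetitions of a step $H\mapsto H^{[k]}$ give $H^{[k+1]}$.

A *system* $\Sigma$ in $\mathbb R^d$, $1\le d\le N+1$, consists of

- finitely many integer linear forms $\ell$ that span the dual space;
- pairs of integer linear forms $(f_i,g_i)$, $i=1,\dots,n$, where now $n\le 2N$, and each $f_i$ is one of the $\ell$.

Put $K=\{a:\ell(a)>0\text{ for all }\ell\}$ and $\overline K=\{a:\ell(a)\ge0\text{ for all }\ell\}$. A *solution* is a point $a\in K$ with $g_i(a)/f_i(a)\in\mathbb Z$ for all $i$.

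To pass from (P) to systems, fix the sign ($-$, $0$ or $+$) of every coordinate of $w$. If $y_i=0$, the $i$th product constraint says that $z_i=0$. Otherwise, as in [14], the bounds on $x_i=z_i/y_i$ become linear inequalities. Homogenize with a variable $w_0>0$. The integrality conditions now concern the ratios $z_i/y_i$ and $w_j/w_0$. Finally, decide which weak inequalities hold with equality, and take an integer basis of the subspace defined by all the equalities.

If (P) is feasible and has height at most $H$, this gives finitely many systems of height $H^{[1]}$ whose dehomogenized solutions make up $F$. In the same way, a system can be restricted to a rational hyperplane.

A *$p$-adic solution* is a point $a\in\mathbb Q_p^d$ with $f_i(a)\ne0$ and $g_i(a)/f_i(a)\in\mathbb Z_p$ for all $i$. A solvable system has a rational solution, since fixing the ratios leaves rational linear conditions. So it has a $p$-adic solution for every prime $p$.

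Let $W_i$ be the smallest rational space of forms that contains $f_i$ and satisfies

$$f_j\in W_i\ \Longrightarrow\ g_j\in W_i. \tag{1}$$

Assume $K\neq\emptyset$. A *frame* is an ordered basis $r_1,\dots,r_d$ of rational vectors in $\overline K$. Let $t_1,\dots,t_d$ be the coordinates in this basis and let $V_k=\operatorname{span}(t_1,\dots,t_k)$. The *level* of a nonzero form $f$ is the last $k$ with $f(r_k)\ne0$, and $f(r_k)$ is its *leading coefficient*. The frame is *increasing* if

$$W_i\cap V_k=\mathbb Qf_i\quad\text{whenever } f_i \text{ has level } k. \tag{2}$$

Condition (2), the passage from $p$-adic to global solutions and the branching on bounded quotients come from Lipshitz [8], and were developed in [3, 4, 7]. Lemmas 1–4 are versions of these ideas. We prove them in full because we need prescribed growth of the coordinates, together with heights polynomial in $H$.

Let $\Lambda$ be the list of nonzero forms among the $f_i$, the $g_i$ and the coordinate forms. Let $\Delta$ be the absolute value of the product of the nonzero $d\times d$ minors of its coefficient matrix. There are $2^{O(N)}$ minors, so $\Delta\le H^{[1]}$ for a system of height at most $H$.

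**Lemma 1.** *If there is a $p$-adic solution, then there is one at which all forms of $\Lambda$ are nonzero and their valuations differ by less than $m_p=d(\operatorname{ord}_p\Delta+1)$.*

*Proof.* The $p$-adic solutions form an open set, so at some of them no form of $\Lambda$ vanishes. Among these choose $a$ for which the numbers $\nu(\ell)=\operatorname{ord}_p\ell(a)$, $\ell\in\Lambda$, have the smallest spread. Put $\delta=\operatorname{ord}_p\Delta$.

Choose $u_1,\dots,u_d\in\Lambda$ in turn, with $\nu(u_k)$ maximal among the forms outside $\operatorname{span}(u_1,\dots,u_{k-1})$. By Cramer's rule, each $\ell\in\Lambda$ is a combination of the $u_j$ with coefficients of valuation at least $-\delta$. If $u_k$ is the last one that occurs, then

$$\nu(u_k)-\delta\le\nu(\ell)\le\nu(u_k).$$

Suppose that $\nu(u_k)-\nu(u_{k+1})\ge\delta+2$. Change $a$ by dividing $u_1(a),\dots,u_k(a)$ by $p$ and keeping the other $u_j(a)$. The valuations of the forms of $\Lambda$ in $\operatorname{span}(u_1,\dots,u_k)$ drop by one and stay above $\nu(u_{k+1})$. Every other form of $\Lambda$ has valuation at most $\nu(u_{k+1})$ and changes by a term of larger valuation, so its valuation is unchanged. The new point is a $p$-adic solution of smaller spread, a contradiction. Hence the spread is at most $(d-1)(\delta+1)+\delta$. □

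**Lemma 2.** *Let $\Sigma$ have height at most $H$, a $p$-adic solution for every $p$, and an increasing frame of integer vectors of height at most $H$. For every integer $R\ge1$ there is a rational solution $\sum t_jr_j$ of height $(HR)^{[2]}$ with*

$$t_1=1,\qquad t_{j+1}\ge Rt_j^2\quad(1\le j<d). \tag{3}$$

*Proof.* All positive combinations of the frame lie in $K$. So we may forget $K$ and work with the integer forms $f_i,g_i$ in the coordinates $t$. We use induction on $d$. For $d=1$, each $g_i/f_i$ is a rational constant lying in every $\mathbb Z_p$, hence an integer.

Let $d\ge2$. We find a rational $\lambda\ge R$ such that the hypotheses persist on the kernel of $h=t_2-\lambda t_1$.

*Condition (2).* Exclude the at most $n$ values of $\lambda$ for which some $f_i$ is a multiple of $h$. Forms $f_i$ of level 1 or 2 then restrict to level 1, where (2) is automatic.

Let $f_i$ have level $k\ge3$. Then $W_i\cap V_2=0$, so each space $(W_i+\mathbb Qf_j)\cap V_2$ has dimension at most one and contains $h$ for at most one $\lambda$. Exclude these values too, at most $n^2$ in all. Now $f_j\in W_i+\mathbb Qh$ implies $f_j\in W_i$, so the image of $W_i$ is closed under (1) in the restricted system. Moreover
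$$(W_i+\mathbb Qh)\cap V_k=\mathbb Qf_i+\mathbb Qh.$$
Thus (2) persists.

*Most primes.* Choose an integer vector $b$ with $f_j(b)\neq0$ for all $j$. For each $f_i$ of level 2 we have $t_1\notin W_i$. Hence we can choose an integer vector $b_i$ at which $W_i$ vanishes, while $t_1$ and all $f_j\notin W_i$ do not. These vectors can be taken of height $H^{[1]}$, because a nonzero polynomial of degree at most $n+1$ cannot vanish on a grid with $n+2$ points per side.

Let $M_0$ be the absolute value of the product of $n!$, the leading coefficients of the $f_j$, all $f_j(b)$, and all nonzero $f_j(b_i)$. Let $p\nmid M_0$, and let $\lambda\in\mathbb Z_p$ be a value not excluded above. We claim that there is a $p$-adic solution with $h=0$.

Suppose first that no $f_i$ of level 2 vanishes modulo $p$ at $(t_1,t_2)=(1,\lambda)$. Since $p>n$, we can choose integers $t_3,\dots,t_d$ in turn so that every $f_j$ is a unit. This is a $p$-adic solution.

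Otherwise some $f_i=\alpha t_1+\beta t_2$ has $\alpha+\beta\lambda\in p\mathbb Z_p\setminus\{0\}$, with $\beta$ a unit. The identity
$$\beta h=f_i-(\alpha+\beta\lambda)t_1$$
shows that $h(b)$ is a unit and that $h(b_i)\in p\mathbb Z_p\setminus\{0\}$. Put $a=b_i+\varepsilon b$ with $\varepsilon=-h(b_i)/h(b)$, so that $h(a)=0$. If $f_j\notin W_i$, then $f_j(a)$ is a unit. If $f_j\in W_i$, then also $g_j\in W_i$, and

$$f_j(a)=\varepsilon f_j(b)\ne0,\qquad g_j(a)/f_j(a)=g_j(b)/f_j(b)\in\mathbb Z_p.$$

The claim follows.

*The remaining primes.* For $p\mid M_0$ take a solution $a_p$ from Lemma 1, scaled so that $t_1(a_p)=1$. The forms of $\Lambda$ then have valuations strictly between $-m_p$ and $m_p$. Put $M=\prod_{p\mid M_0}p^{m_p}\le(\Delta M_0)^d$, and take $\lambda=k/M$ with

$$k\equiv Mt_2(a_p)\pmod{p^{2m_p}}\quad\text{for all }p\mid M_0 .$$

Replacing $t_2(a_p)$ by $\lambda$ changes none of these valuations, so it gives a $p$-adic solution with $h=0$. The congruences prescribe $k$ modulo $M^2$. We can therefore meet them, with $\lambda\ge R$ and $\lambda$ not excluded, by an integer $k\le(HR)^{[1]}$.

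Substitute $t_1=Ms_1$ and $t_{j+1}=ks_j$ for $1\le j<d$. Apply the induction hypothesis with $kR$ in place of $R$, and divide the resulting point $t$ by $M$. This gives (3). Each step replaces $HR$ by $(HR)^{[1]}$, which yields the height bound. □

**Lemma 3.** *Let $a$ be a solution of a system of height at most $H$. Then $a$ lies on a hyperplane of height $H^{[1]}$, or $a=\sum t_jr_j$ with $0<t_1\le\dots\le t_d$ for an increasing frame of integer vectors of height at most $d!H^d$.*

*Proof.* The cone $\overline K$ is pointed, and its extreme rays have integer generators of height at most $d!H^d$. By Carathéodory's theorem, $a$ is a positive combination of linearly independent generators. If there are fewer than $d$ of them, they lie on a hyperplane as required. Otherwise order them so that $t_1\le\dots\le t_d$. Suppose that (2) fails for some $f_i$, of level $k$.

Build a basis of $W_i$ by starting with $f_i$ and repeatedly appending a form $g_j$ outside the current span whose $f_j$ is inside it. At each step, $f_j$ is a combination of the earlier basis forms with common denominator at most $d!H^d$, and $g_j(a)$ is an integer multiple of $f_j(a)$. Hence there is a positive integer $D\le(d!H^d)^d$ such that $D\psi(a)/f_i(a)\in\mathbb Z$ for every basis form $\psi$.

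Cramer's rule now gives an integer form $g\in(W_i\cap V_k)\setminus\mathbb Qf_i$, of height $H^{[1]}$, for which $q=g(a)/f_i(a)$ is an integer. We have $f_i(a)\ge t_k$ and $|g(a)|\le t_k\sum_j|g(r_j)|$, so $|q|\le H^{[1]}$. The point $a$ lies on the hyperplane $g-qf_i=0$. □

**Lemma 4.** *A solvable system of height at most $H$ has a rational solution of height $H^{[2]}$.*

*Proof.* Apply Lemma 3 to a solution, and restrict the system as long as the first alternative occurs. In dimension one no solution lies on a hyperplane. So after fewer than $d$ steps we have an increasing frame, and Lemma 2 applies. □

The next lemma turns a large linear gap into a quadratic one.

**Lemma 5.** *Let $\Sigma$ and the integer forms $h_0,\dots,h_s$, $1\le s\le4N+1$, have height at most $H$, and put $T=d^2d!H^{d+1}$. Let $a$ be a solution with*

$$h_1(a)>0,\qquad h_0(a)>T\max_{j\ge1}|h_j(a)|.$$

*Then $a$ lies on a hyperplane of height $H^{[1]}$, or for every integer $R\ge1$ there is a solution $b$ of height $(HR)^{[2]}$ with*

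$$h_1(b)>0,\qquad h_0(b)h_1(b)\ge R\sum_{j\ge1}h_j(b)^2 .$$

*Proof.* Discard the zero forms. We may assume that no remaining $h_j$ vanishes at $a$. Add to $\Sigma$ the inequalities $\pm h_j>0$ that hold at $a$, and apply Lemma 3. Suppose that it gives an increasing frame, and let $k_j$ be the level of $h_j$. At every point with $0<t_1\le\dots\le t_d$ we have

$$t_{k_j}\le|h_j|\le Tt_{k_j}.$$

Applied at $a$, this shows that $k_0>k_j$ for all $j\ge1$. Take $b$ from Lemma 2 with $sT^2R$ in place of $R$. Then $h_1(b)\ge1$ and
$$h_0(b)\ge sT^2R\,t_{k_0-1}(b)^2\ge R\sum_{j\ge1}h_j(b)^2 .\qquad\square$$

## 3. THE OPTIMAL VALUE OF (P)

Let $\Sigma$ be solvable, let $e$ be one of its forms $\ell$, and let $\mathbf c=(c_0,\dots,c_m)$ be integer forms. Put $\pi(a)=\mathbf c(a)/e(a)$, and let $A$ be the closure of the image of the solution set under $\pi$. Every rational linear function of $w$ takes this form, with $e$ a multiple of $w_0$. From now on $H$ also bounds the height of $\mathbf c$.

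The *leading vector* of a frame is its last vector $r$ with $(e(r),\mathbf c(r))\ne0$. Suppose that the frame is increasing and $e(r)>0$, and let $G$ be the smallest face of $\overline K$ containing $r$. We call the rational polyhedron
$$\mathbf c\bigl(G\cap\{e=1\}\bigr)$$
a *limit piece*. There are finitely many limit pieces. Let $A^*$ be their union.

**Lemma 6.** (i) *$A^*\subset A$.*

(ii) *Let $B$ be a bounded open rectangle whose corners have height at most $H_1$, where $H_1\ge H$, and whose closure misses $A^*$. Then every solution $a$ with $\pi(a)\in B$ lies on a hyperplane of height $H_1^{[1]}$.*

*Proof.* (i) Let $r=r_k$ and $G$ be as above, and scale the frame to integer vectors. For the solutions $a$ of Lemma 2, the vector $(e(a),\mathbf c(a))/t_k$ tends to $(e(r),\mathbf c(r))$ as $R\to\infty$. So $\pi(r)\in A$.

Let $r'$ be any rational point in the relative interior of $G$, and replace $r$ by $r(s)=(1-s)r+sr'$, $0\le s\le1$. The forms $e$ and $f_i$ are nonnegative on $G$, so each vanishes on all or on none of its relative interior. Hence the level $k_i$ of $f_i$ does not change, and $r(s)$ remains the leading vector.

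Condition (2) says that the map $g\mapsto(g(r_j))_{j>k_i}$ on $W_i$ has rank $\dim W_i-1$. This is the largest possible rank, since $f_i$ is in the kernel. So (2) and linear independence of the frame follow from the nonvanishing of certain polynomials in $s$, all of which are nonzero at $s=0$. We obtain an increasing frame for all but finitely many rational $s\in[0,1]$. Letting $s\to1$ gives $\pi(r')\in A$, and these points are dense in the piece.

(ii) Add to $\Sigma$ the homogeneous strict inequalities that express $\pi\in B$. On the new closed cone, $e=0$ implies $\mathbf c=0$. An increasing frame of the new system would be one of $\Sigma$, and its leading vector would satisfy $e(r)>0$ and $\pi(r)\in\overline B\cap A^*$. So no such frame exists, and Lemma 3 applies. □

**Theorem 1.** *The closure of the image of $F$ under a rational linear map is a union of rational polyhedra, possibly infinitely many. If the image is bounded, all extreme points of its closed convex hull are rational.*

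*Proof.* It suffices to treat the set $A$ of one system, and we use induction on $d$. A point $\xi\in A^*$ lies in a rational polyhedron contained in $A$. If $\xi\in A\setminus A^*$, apply Lemma 6(ii) to a small rectangle around $\xi$. Only finitely many hyperplanes occur, so $d>1$ and $\xi$ belongs to the set $A$ of the restriction to one of them.

An extreme point of the convex hull of the compact closure belongs to that closure. It is therefore a vertex of one of the rational polyhedra. □

We turn to the objective. By Gaussian elimination and the four-square theorem, $w^TCw$ is a sum of $m\le4N$ squares of rational forms of height $H^{[1]}$. So we may write the objective as $\Phi(\pi(a))$, where

$$\Phi(\xi)=\xi_0+|\xi'|^2,\qquad \xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^m .$$

We call $\Phi(\pi(a))$ the *value* of $a$. Let $v(\Sigma)=\inf_A\Phi$ and $v^*=\inf_{A^*}\Phi$. Then $v(\Sigma)\le v^*$.

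A quadratic function on a nonempty polyhedron attains its minimum or is unbounded below on a half-line [5]. For a limit piece $Q$ this has the following consequences.

- If $\Phi$ is unbounded below on $Q$, there is $r\in G$ with $e(r)=0$ and $\mathbf c(r)=(-1,0,\dots,0)$. By Cramer's rule we can take $r$, and a vertex of $G\cap\{e=1\}$, of height $H^{[1]}$. So $Q$ has a point of height $(HR)^{[1]}$ with $\Phi\le-R-1$.
- Otherwise $\Phi$ has a minimizer $q$ on $Q$, and first-order optimality gives
$$\Phi(\zeta)\ge\Phi(q)+|\zeta'-q'|^2\qquad(\zeta\in Q). \tag{4}$$
The point $q$ is the unique minimizer of $\Phi$ on the image of the affine hull of a face of $G\cap\{e=1\}$. So it has height $H^{[1]}$.

We also use the following consequence of Lemma 4, obtained by confining $\pi$ to a small rectangle around $q$.

$(*)$ *If $q\in A$ has height at most $H_1$, where $H_1\ge H$, then for every integer $R\ge1$ some solution of height $(H_1R)^{[2]}$ has value at most $\Phi(q)+1/R$.*

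**Lemma 7.** *Suppose that $\pi$ is not constant on $K$. Let $\theta\le v^*$ be rational, of height at most $H_1$, where $H_1\ge H$. Then at least one of the following holds.*

(a) *For every integer $R\ge1$, some solution of height $(HR)^{[2]}$ has value at most $-R$.*

(b) *$\theta=v^*$, and some solution of height $H^{[2]}$ has value less than $v^*$.*

(c) *Every solution of value at most $\theta$ lies on a hyperplane of height $H_1^{[1]}$.*

*Proof.* Let $a$ be a solution, put $\xi=\pi(a)$, and suppose $\Phi(\xi)\le\theta$. We show that (a) or (b) holds, or that $a$ lies on such a hyperplane.

*Points far away.* Suppose that $-\xi_0>T\max(1,|\xi'|)$. Apply Lemma 5 to the forms $-c_0,e,c_1,\dots,c_m$, in this order. It gives a hyperplane, or solutions whose images $\zeta$ satisfy $-\zeta_0\ge R(1+|\zeta'|^2)$, which proves (a). We may therefore assume that
$$|\xi'|^2-\theta\le-\xi_0\le T\max(1,|\xi'|),$$
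and hence that $|\xi|\le H_1^{[1]}$.

*Points near a minimizer.* Let $q$ be the minimizer on some limit piece, and suppose $\Phi(q)=\theta$. Then $\theta=v^*$. Let $D$ be the least common denominator of $q$, and put

$$h_0=e,\qquad h_1=-D^2\,\nabla\Phi(q)^T(\mathbf c-qe),\qquad h_{j+1}=D(c_j-q_je)\quad(1\le j\le m).$$

These are integer forms of height $H^{[1]}$, and on $K$

$$(De)^2\,(\Phi\circ\pi-\theta)=\sum_{j\ge2}h_j^2-h_0h_1. \tag{5}$$

If $\xi=q$, all the forms $c_j-q_je$ vanish at $a$. One of them is nonzero, since $\pi$ is not constant, and it gives the hyperplane.

If $\xi\ne q$, then $h_1(a)>0$. Indeed, (5) gives $h_1(a)\ge0$, and equality would force $\xi'=q'$ and then $\xi_0=q_0$. There is $\delta=1/H^{[1]}$ such that $0<|\xi-q|\le\delta$ implies the hypothesis of Lemma 5 for these forms. That lemma, with $R=1$, gives a hyperplane or a solution at which (5) is negative. The latter is (b).

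*The remaining points.* Now $|\xi-q|>\delta$ for every minimizer $q$ with $\Phi(q)=\theta$. We claim that the distance from $\xi$ to $A^*$ exceeds some $\varepsilon=1/H_1^{[1]}$.

Suppose that $\zeta$ lies in a limit piece with minimizer $q$, and that $|\zeta-\xi|\le\varepsilon\le1$. Let $L=H_1^{[1]}$ be an upper bound for $3+2|\xi|+2|q|$. By (4),

$$\theta\le\Phi(q)\le\Phi(q)+|\zeta'-q'|^2\le\Phi(\zeta)\le\theta+L\varepsilon .$$

Both $\theta$ and $\Phi(q)$ have height $H_1^{[1]}$, so a sufficiently small $\varepsilon$ of the stated form forces $\Phi(q)=\theta$. The same inequalities give
$$|\zeta'-q'|\le\sqrt{L\varepsilon},\qquad |\zeta_0-q_0|\le L\varepsilon+L\sqrt{L\varepsilon}.$$
Thus $|\xi-q|\le4L^2\sqrt\varepsilon$, which is a contradiction once $\varepsilon\le(\delta/4L^2)^2$. This proves the claim.

Finally, enclose $\xi$ in an open rectangle of diameter less than $\varepsilon$ with corners of height $H_1^{[1]}$, and apply Lemma 6(ii). □

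**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let* (P) *be feasible, with rational data of height at most $H$, $H\ge2$, and with $C$ positive semidefinite. Put $E=2^{\kappa N^3}$. Then:*

(i) *Either $v=-\infty$, or $v$ is a rational number of height at most $H^E$.*

(ii) *For every integer $R\ge1$ there is a rational feasible point of height at most $(HR)^E$ at which $\varphi\le v+1/R$ if $v$ is finite, and $\varphi\le-R$ if $v=-\infty$.*

(iii) *If $v$ is attained, it is attained at a rational point of height at most $H^E$.*

*Proof.* Among the systems representing (P), choose $\Sigma$ with $v(\Sigma)=v$, and with a solution of value $v$ if $v$ is attained. We describe a step that either stops or lowers the dimension while keeping these two properties. Within the step, $H$ is the height of the current system.

If $\pi$ is constant, every solution is optimal and Lemma 4 supplies one; stop. If $v^*=-\infty$, then (a) of Lemma 7 holds by $(*)$; stop.

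Otherwise, if $v^*$ is finite, apply Lemma 7 with $\theta=v^*$, which has height $H^{[1]}$. If this gives (b), we have a solution of height $H^{[2]}$ and value $\theta_0<v^*$. If $v^*=+\infty$, Lemma 4 gives such a solution. In these two cases choose a new $\theta\in(\theta_0,v^*)$ of height $H^{[2]}$ and apply Lemma 7 to it. Alternative (b) is now impossible.

If (a) has occurred, stop. Otherwise all solutions of value at most $\theta$ lie on the finitely many hyperplanes of height $H^{[2]}$, and either $\theta>v$ or $\theta=v=v^*$. There are three cases.

- If $v$ is attained, restrict $\Sigma$ to one of these hyperplanes that contains an optimal solution.
- If $v$ is not attained and $\theta>v$, restrict $\Sigma$ to one that contains a minimizing sequence.
- If $v$ is not attained and $\theta=v=v^*$, stop. Then $v=\Phi(q)$ for a point $q\in A$ of height $H^{[1]}$, and $(*)$ applies.

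In dimension one $\pi$ is constant, so we stop after at most $N$ restrictions. In terms of the original $H$, the last system and its embedding in the original space have height $H^{[3]}$. Each way of stopping gives (i)–(iii). The factor $x_i$ is recovered as $z_i/y_i$, or as an admissible value of least height when $y_i=0$. □

The exponent $E$ must grow exponentially with $N$. For example, the integer constraints $w_1\ge2$, $w_{j+1}\ge1$, $w_j\mid w_{j+1}$, $w_j+1\mid w_{j+1}$ force $w_{k+1}\ge2^{2^k}$ (see [7]).

## 4. A FINITE ALGORITHM AND ITS COMPLEXITY

Put $D=H^E$ and $R=4D^2$. Let $F_0$ be the finite set of feasible points $(x,w)$ of height at most $(HR)^E$.

**Algorithm.**

*Step 1.* If $F_0$ is empty, stop: (P) is infeasible and $v=+\infty$.

*Step 2.* If $\varphi<-D$ somewhere on $F_0$, stop: $v=-\infty$.

*Step 3.* By bisection find $\mu$ with $\mu-1/R\le\min_{F_0}\varphi\le\mu$. Output as $v$ the fraction in $[\mu-2/R,\mu]$ with denominator at most $D$.

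*Step 4.* Search $F_0$ for a point with $\varphi=v$. If there is none, $v$ is not attained.

We write $\mathrm{EXP}^{\mathrm{NP}}$ for deterministic time $2^{\mathrm{poly}}$ with an NP oracle, whose queries may be exponentially long. Our lower bounds use two results of [1] on existential formulas over the integers with addition, order and divisibility:

- their satisfiability problem is NEXP-hard;
- for every function from bit strings to nonnegative integers that is computable in exponential time, one can construct from a string, in polynomial time, a satisfiable formula that forces a given variable to equal the value of the function.

**Theorem 3.** *The algorithm is correct and can be carried out in exponential time with an NP oracle. Deciding whether $v=-\infty$, and deciding whether $v\le\theta$ for a given rational $\theta$, are NEXP-complete. Deciding whether $v$ is an odd integer is $\mathrm{EXP}^{\mathrm{NP}}$-complete. The lower bounds hold for pure integer problems with linear objectives.*

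*Proof.* Correctness follows from Theorem 2, since distinct fractions with denominators at most $D$ differ by more than $2/R$. The points of $F_0$ have exponential length, so each test is an NP query of exponential length. The fraction in Step 3 is found by continued fractions.

A point as in Step 2 certifies that $v=-\infty$. Let $R'$ be $2D$ times the height of $\theta$. By Theorem 2, $v\le\theta$ holds exactly when some feasible point of height at most $(HR')^E$ has $\varphi\le\theta+1/R'$. This proves the upper bounds.

For the lower bounds, we first turn formulas into instances of (P). Move negations to the atoms, and replace $f\nmid g$ by "$f=0\ne g$, or $f\mid g-\rho$ for some $0<\rho<|f|$". Add to the right side of each atom its own slack $s=x\sigma$, with $\sigma\in\{0,1\}$. The atom is enforced when $\sigma=0$ and is void when $\sigma=1$. The remaining Boolean structure is expressed by linear inequalities in 0–1 variables. Taking as objective a free variable, or zero, gives the two NEXP-hardness claims.

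Now fix a language in $\mathrm{EXP}^{\mathrm{NP}}$. By Krentel [6], deciding whether the lexicographically largest satisfying assignment of a formula ends in 1 is $\mathrm P^{\mathrm{NP}}$-complete. We may assume that the zero assignment is satisfying. Use padding and the usual reduction to subset sum. From an input string we obtain, in exponential time, nonnegative integers $\alpha_j,\gamma_j,\beta$ such that

$$\max\Bigl\{\sum_{j=1}^s\gamma_jb_j:\ \sum_{j=1}^s\alpha_jb_j=\beta,\ b\in\{0,1\}^s\Bigr\} \tag{6}$$

exists, and is odd exactly when the string is in the language.

We encode $b$ by the device of Manders and Adleman [9], which is also used in [1]. Take $Q_1=2^k$ and $Q_2=3^k$, with $k$ least such that $2^k>\beta+\sum(\alpha_j+\gamma_j)$. Let $p_1,\dots,p_s$ be the first primes greater than 3. Let $M_j$ be the least power of $p_j$ above $2sQ_1Q_2$, and put $M=\prod M_j$. Choose $\theta_j=k_jM/M_j$, with $1\le k_j\le2Q_1Q_2$ and $p_j\nmid k_j$, such that
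$$\theta_j\equiv\alpha_j\pmod{Q_1},\qquad\theta_j\equiv\gamma_j\pmod{Q_2}.$$
Then $\Theta=\sum\theta_j$ is less than $M$ and coprime to it. By [1], constraints of polynomial size define $M,M^2,\Theta,\Theta^2,Q_1,Q_2$ and $\beta$. Impose on integers $Y,U,V,\gamma$ the conditions

$$0\le Y\le\Theta,\quad U=10M+2Y-\Theta,\quad U\mid V,\quad U+1\mid V,\quad 1\le V\le121M^2,$$
$$M\mid V-U-\Theta^2,\quad Q_1\mid Y-\beta,\quad Q_2\mid Y-\gamma,\quad 0\le\gamma<Q_2 .$$

Since $9M<U<11M$, the conditions on $V$ in the first line say that $V=U(U+1)$. The next condition then says that $M\mid 4Y(Y-\Theta)$. Equivalently, $Y\equiv0$ or $Y\equiv\theta_j$ modulo each $M_j$, that is, $Y=\sum b_j\theta_j$ for some $b\in\{0,1\}^s$. The last conditions say that $\sum\alpha_jb_j=\beta$ and $\gamma=\sum\gamma_jb_j$. So the minimum of $-\gamma$ is the negative of (6). □

## 5. CONCAVE OBJECTIVES AND LINEAR PROGRAMMING FORMULATIONS

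Let $\eta,\varepsilon$ be two coordinates of $w$, and let $Z$ be the closed convex hull of the projection of $F$ on them. When $Z$ is bounded, it is a polygon exactly when one finite list of linear inequalities gives the correct optimal value for every linear objective in $\eta,\varepsilon$.

**Theorem 4.** *For some fixed $N$, the following questions are undecidable, even if $S$ is a polytope in the nonnegative orthant and $X=[1,\infty)^n$.*

(i) *Is the infimum of $\varepsilon-\eta^2$ on $F$ negative?*

(ii) *Is $Z$ a polygon?*

*Proof.* Consider a finite list $\mathcal E$ of linear equations and equations $q_k=q_iq_j$ in positive integers. Its solvability is undecidable, even for a fixed number of unknowns and equations [10]. In this proof $y\mid z$ means that $z=xy$ for an integer $x\ge1$.

The first block of constraints has variables $\eta,\varepsilon,\mu,s_j$, and one variable $\nu$ for each product equation, all in $[0,1]$. Require
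$$\eta\mid1,\qquad \mu\mid1,\qquad \eta\mid s_j.$$
Impose the linear equations of $\mathcal E$, with $s_j$ in place of $q_j$ and with their constant terms multiplied by $\eta$. For each equation $q_k=q_iq_j$ require

$$s_j\mid s_k,\qquad \eta+\mu\mid s_i+\nu,\qquad s_j+\mu\mid s_k+\nu,\qquad \mu\le\nu\le\varepsilon. \tag{7}$$

This is a limiting form of the quotient sharing of [1].

At a feasible point we have $\mu>0$, $\eta=1/B$ and $s_j=q_j/B$, with integers $1\le q_j\le B$. Suppose that $\varepsilon\le\eta^2$. For $1\le q\le B$, both $\nu$ and $q\mu$ lie in $(0,\eta]$, so $|\nu-q\mu|<\eta$. By (7), $\nu-q_i\mu$ is an integer multiple of $\eta+\mu$, and $\nu-(q_k/q_j)\mu$ is an integer multiple of $s_j+\mu$. Both must vanish, so $q_k=q_iq_j$. Thus, if $\mathcal E$ is unsolvable, then $\varepsilon>\eta^2$ throughout the block.

Conversely, let $q$ solve $\mathcal E$, and fix an integer $B_0\ge\max q_j$. Take $\eta=1/B_0$, $s_j=q_j\eta$, $\mu=1/M$ and $\nu=q_i\mu$, with $M$ a large integer. This shows that $(1/B_0,\varepsilon)$ occurs for every $\varepsilon\in(0,1]$.

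The second block has variables $\eta,\varepsilon,\tau\in[0,1]$ and constraints
$$\eta\mid1,\qquad\tau\mid1,\qquad\eta+\tau\mid1,\qquad\tau\le\varepsilon.$$
Its projection consists of the points

$$(1/B,\varepsilon),\qquad B=2,3,\dots,\qquad \frac1{B(B-1)}\le\varepsilon\le1, \tag{8}$$

all of which satisfy $\varepsilon>\eta^2$.

To obtain the union of the two projections, give the blocks separate variables. Replace the constant 1, also in the bounds on these variables, by $\sigma\in\{0,1\}$ in the first block and by $1-\sigma$ in the second. Let $(\eta,\varepsilon)$ be the sum of the two copies.

If $\mathcal E$ is solvable, the infimum in (i) is at most $-1/B_0^2$. By (8), $Z$ contains $(0,0)$ and $(0,1)$, and hence the rectangle $[0,1/B_0]\times[0,1]$. The rest of the projection is bounded and lies on finitely many vertical lines. So $Z$ is a polygon.

If $\mathcal E$ is unsolvable, then $Z$ lies in the convex set $\{\varepsilon\ge\eta^2\}$, and the infimum in (i) is 0. If $Z$ were a polygon, every vertex other than the origin would have $\varepsilon>0$. Then $\varepsilon\ge\rho\eta$ would hold on $Z$ for some $\rho>0$, contrary to (8). □

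By Theorem 1 the infimum in (i) is still rational. It is the computable bound on its height that is lost.

**Remark.** It is also essential that $x$ is absent from the objective. For an integer $q\ge1$, the conditions $z=xq$, $x\in\mathbb Z$, $x\ge1$ and $q+1\mid z+q$ imply $x\ge q$, with equality exactly when $z=q^2$. This is in essence J. Robinson's definition of squaring [12]. Any Diophantine equation can be written with linear equations and squares. It is then solvable exactly when the sum of the corresponding terms $x-q$ has minimum 0.

We close with an example:

$$\text{Minimize } 5y_1-6y_2\quad\text{subject to}\quad 1=x_1y_1,\quad 1=x_2y_2,\quad y_2=x_3(y_1-y_2),$$

where $x_1,x_2,x_3$ are positive integers. The feasible points are

$$(y_1,y_2)=\Bigl(\frac1{mk},\frac1{m(k+1)}\Bigr),\qquad k,m=1,2,\dots$$

Each point with $m=1$ is a vertex of the convex hull, so the hull is not a polygon.

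Consider the three-dimensional system in $(y_1,y_2,e)$, where $e$ replaces the constant 1. Condition (2) forces $y_1$ and $y_2$ to vanish at the last vector of an increasing frame. The frame $(2,1,2),(1,1,1),(0,0,1)$ is increasing. Hence $v^*=0$.

The point $(1/6,1/7)$ has value $-1/42<v^*$, so we may take $\theta=-1/50$. A feasible point of value at most $\theta$ has $y_2>1/50$, and so lies on one of finitely many lines $y_2=1/x_2$. Comparing them gives $v=-1/22$, attained at $(1/10,1/11)$ and $(1/11,1/12)$. For the objective $y_1-y_2$, on the other hand, $v=v^*=0$ and no optimal solution exists.
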